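# Positive Semidefinite Rank-based Correlation Estimation at the Cost of Computing Kendall's Tau

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-based correlation estimators are accurate entry by entry, but they are often indefinite. Zhao, Roeder and Liu (2014) proved that a projection in the elementwise maximum norm restores positive semidefiniteness and keeps the statistical rate. In dimension $d$, their guarantee for computing it amounts to $O(d)$ eigendecompositions, or $O(d^4)$ operations. We give a randomized algorithm that solves the same projection problem to accuracy $\epsilon$ in $\widetilde O(d^2\epsilon^{-2}+d^{7/4}\epsilon^{-5/2})$ operations, for every input with bounded entries. With $n\le d$ observations, it reaches statistical precision in $\widetilde O(nd^2)$ operations, which is the cost of forming the Kendall's tau matrix. Graph recovery by neighborhood pursuit fits in the same budget, under a sample size condition that is linear rather than quadratic in the degree. The algorithm also solves diagonally constrained semidefinite programs with $m$ nonzero entries in $\widetilde O(m\epsilon^{-5/2})$ operations, improving the known bound $\widetilde O(m\epsilon^{-7/2})$.

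## 1 Introduction

A sparse undirected graph is a convenient summary of the dependence among many variables. For a Gaussian vector $X\in\mathbb R^d$ with correlation matrix $\Sigma^*$, the edges correspond to the nonzero off-diagonal entries of $(\Sigma^*)^{-1}$. They can be estimated from $n\ll d$ observations by solving one lasso problem per node, a method known as neighborhood pursuit (Meinshausen and Bühlmann, 2006).

The nonparanormal model (Liu et al., 2009) allows an unknown monotone transformation of each coordinate. The transelliptical model (Liu et al., 2012b) further allows the latent vector to be elliptical. In both models, a sine transform $\widehat S$ of the Kendall's tau matrix has entrywise error of order $\sqrt{\log d/n}$ (Liu et al., 2012a,b). This matrix can be indefinite, and then the lasso problems need not be convex. Zhao, Roeder and Liu (2014), henceforth ZRL, studied the repair

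$$\min_{S\succeq0}\ \|\widehat S-S\|_{\max}. \tag{1.1}$$

Their Theorems 3.4 and 4.1 show that an accelerated gradient method, applied to a smoothed form of (1.1), produces a positive semidefinite estimator with the original rate. The same repair is used for mixed data (Fan et al., 2017), noisy covariates (Datta and Zou, 2017) and heavy tails (Avella-Medina et al., 2018).

The repair is far more expensive than the estimator it repairs. Forming $\widehat S$ takes $O(d^2n\log n)$ operations (Knight, 1966). Each iteration of the ZRL method, or of the ADMM scheme of Datta and Zou (2017), needs a full eigendecomposition. Interior point methods work with Newton systems in order $d^2$ unknowns.

Eigendecompositions can be avoided by using fast solvers for linear optimization over correlation matrices (Arora and Kale, 2007; Lee and Padmanabhan, 2020), at the price of a high power of the accuracy. The second row below is the best bound we can assemble from these solvers. It runs multiplicative weights over the entries, subsamples the weights, and calls the Lee–Padmanabhan solver in every round.

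| Method | Operations at statistical precision, $n\le d$ | When $n\asymp d$ |
|---|---|---|
| ZRL, with a warm start | $O(d^4)$ | $O(d^4)$ |
| Multiplicative weights with a known solver | $\widetilde O(nd^2+n^{15/4}d)$ | $\widetilde O(d^{19/4})$ |
| This paper | $\widetilde O(nd^2)$ | $\widetilde O(d^3)$ |

We show that, throughout the regime $n\le d$, positive semidefiniteness costs only logarithmic factors in computation. Up to those factors, our whole algorithm costs no more than one classical eigendecomposition. We also reduce the sample size in the graph recovery theorem of ZRL by a factor of the maximum degree.

For exactly nonparanormal data, Zhao (2026) proved that the normal-score correlation matrix, which is positive semidefinite by construction, attains the same entrywise rate. That analysis relies on continuous observations of a latent Gaussian vector. Our result solves (1.1) itself, so it also covers transelliptical data and any other initial estimator of a correlation matrix.

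Several parts of the method have precedents.

- Multiplicative weights with rank-one updates is a standard approach to semidefinite programs (Arora et al., 2005). Dwork et al. (2015) use related relaxations together with boosting.
- Scaling up the output of an approximation algorithm to match a relaxation is an idea of Carr and Vempala (2002).
- Logarithmic approximation ratios for quadratic maximization over a cube are due to Nemirovski et al. (1999) and Charikar and Wirth (2004), who round a semidefinite solution.
- Our linear algebra follows the shift-and-invert approach of Garber et al. (2016). Trace potentials and inequalities of Lieb–Thirring type appear in the solver of Allen-Zhu et al. (2016).

The new step is a fast approximation algorithm for the cube problem that needs no semidefinite solution. It draws a Gaussian vector from the leading eigenspace and shrinks it into a cube by convex minimization. Stein's identity shows that either the shrunken vector is a good solution, or the Hessian of the penalty makes a fixed amount of progress towards a dual certificate.

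The paper is organized as follows. §2 reviews the estimator and the smoothed projection. §3 presents the algorithm and its complexity. §4 gives the statistical results, and §5 discusses cheaper heuristics and limitations. The proofs for §3 and §4 are in the appendices.

## 2 Background

For a matrix $A$, write $\|A\|_{\max}=\max_{j,k}|A_{jk}|$, $\|A\|_1=\sum_{j,k}|A_{jk}|$ and $\|A\|_\infty=\max_j\sum_k|A_{jk}|$. Let $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For $A\succeq0$, let $\|x\|_A^2=x^TAx$. Scalar functions act on vectors coordinatewise. The letters $c,C$ denote positive universal constants, and $n,d\ge2$.

We count real arithmetic operations. Elementary functions and uniform or Gaussian random draws have unit cost. The notation $\widetilde O$ hides a fixed power of the logarithms of the problem size, the inverse accuracy and the inverse failure probability.

### 2.1 The Transformed Kendall's Tau Estimator

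We call $X$ *transelliptical* with latent correlation matrix $\Sigma^*\succ0$ if, for some nondecreasing $f_1,\dots,f_d$, the vector $(f_j(X_j))_j$ is elliptical with continuous margins and scatter matrix $\Sigma^*$. The Gaussian case is the nonparanormal model. Given independent observations $x^1,\dots,x^n$, define

$$\widehat\tau_{jk}=\binom n2^{-1}\sum_{i<i'}\operatorname{sign}(x_j^i-x_j^{i'})\operatorname{sign}(x_k^i-x_k^{i'}),\qquad \widehat S_{jk}=\sin(\pi\widehat\tau_{jk}/2).$$

In this model $\Sigma^*_{jk}=\sin(\pi\,\mathbb E\widehat\tau_{jk}/2)$ (Lindskog et al., 2003). Hoeffding's (1963) inequality gives $\mathbb P(|\widehat\tau_{jk}-\mathbb E\widehat\tau_{jk}|>t)\le2e^{-\lfloor n/2\rfloor t^2/2}$. As in Liu et al. (2012a), a union bound shows that, with probability at least $1-d^{-4}$,

$$\max_{j,k}|\widehat\tau_{jk}-\mathbb E\widehat\tau_{jk}|\le6\sqrt{\frac{\log d}n},\qquad \|\widehat S-\Sigma^*\|_{\max}\le3\pi\sqrt{\frac{\log d}n}. \tag{2.1}$$

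### 2.2 The Cost of the Smoothed Projection

ZRL smooth the norm in (1.1) with a parameter $\mu$. The resulting minimizer $S_\mu$ has error at most $2\|\widehat S-\Sigma^*\|_{\max}+\mu/2$. Their method reaches objective accuracy $\epsilon$ in $O(\|S^{(0)}-S_\mu\|_F/\sqrt{\mu\epsilon})$ iterations.

The dimension enters through the Frobenius norm. Take $\mu\asymp\epsilon\asymp\sqrt{\log d/n}$, and let $S^{(0)}$ be the Frobenius projection of $\widehat S$ onto the positive semidefinite cone. On the event (2.1),

$$\|S^{(0)}-S_\mu\|_F\le\|\widehat S-S_\mu\|_F=O(d\mu).$$

The guarantee is therefore $O(d)$ iterations, each with an eigendecomposition.

## 3 Methodology

### 3.1 Projection by Rank-one Updates

We treat a problem slightly more general than (1.1). Let $A_1,\dots,A_N$ be nonzero symmetric $d\times d$ matrices with $\|A_k\|_1\le1$, and let $|c_k|\le1$. Let $m$ be $d$ plus the total number of nonzero entries of these matrices. Define

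$$\ell_k(S)=\langle A_k,S\rangle-c_k,\qquad f(S)=\max_k\ell_k(S),\qquad \mathcal K=\{S\succeq0:\ \max_jS_{jj}\le2\}.$$

For symmetric $W$ with $\|W\|_1\le1$, put $v(W)=\max_{S\in\mathcal K}\langle W,S\rangle$, which lies in $[0,2]$. The algorithm repeatedly asks for a vector $x$ with

$$x^TWx\ge v(W)-\epsilon/2,\qquad \|x\|_\infty^2\le K, \tag{3.1}$$

where $K$ is a polylogarithmic quantity specified in Appendix A. The matrix $xx^T$ need not belong to $\mathcal K$. Hence a crude approximation to $v(W)$ suffices, since the vector can be scaled up afterwards.

> **Algorithm 1.** Set $\eta=\epsilon/\{2(K+1)^2\}$, $T=\lceil8(K+1)^2\epsilon^{-2}\log(2N)\rceil$ and $w_1=\dots=w_N=1$.
>
> For $t=1,\dots,T$:
>
> 1. Form $W=-\sum_kw_kA_k/\sum_kw_k$.
> 2. Find a vector $x_t$ satisfying (3.1).
> 3. Multiply each $w_k$ by $\exp\{\eta\,\ell_k(x_tx_t^T)\}$.
>
> Output $\widetilde S=T^{-1}\sum_tx_tx_t^T$ in factored form.

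### 3.2 Quadratic Maximization over a Cube

Fix $W$, and let $D$ be diagonal with $D_{jj}=1/d+\sum_k|W_{jk}|$. Then $-D\preceq W\preceq D$ and $\operatorname{tr}D\le2$. We maintain a number $u\in(0,2]$ and a diagonal matrix $Y\succeq0$ such that

$$\Theta:=uD+Y-W\succeq\frac u4D. \tag{3.2}$$

This is a dual certificate, because it implies

$$v(W)\le4u+2\operatorname{tr}Y. \tag{3.3}$$

The aim is to lower $u$ while adding little to $\operatorname{tr}Y$. Let $p=2q+1$ be the smallest odd integer that is at least $10\log(4d)$. We measure progress by

$$H=\frac u2D^{1/2}\Theta^{-1}D^{1/2},\qquad \Phi=\operatorname{tr}H^p.$$

Condition (3.2) says that $0\prec H\preceq2I$. All the numerical work consists of minimizing strongly convex functions of the form

$$F(x)=\tfrac12x^T\Theta x-b^Tx+a\sum_{j=1}^d\cosh x_j,\qquad a\ge0. \tag{3.4}$$

The case $a=0$ multiplies a vector by $\Theta^{-1}$, and so provides multiplication by $H$.

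> **Algorithm 2.** The inputs are $W$, a level $\gamma\in(0,1]$ and a number $L\ge\log(4d/\gamma)$. Set $u=2$ and $Y=0$.
>
> While $u>\gamma$, perform the following round.
>
> 1. Let $\widehat\Phi$ be the average of $\xi^TH^p\xi$ over $\lceil CL\rceil$ independent vectors $\xi\sim N(0,I)$.
> 2. If $\widehat\Phi\le1/2$, replace $u$ by $2u/3$ and end the round.
> 3. Draw a fresh $\xi\sim N(0,I)$. Let $x$ minimize (3.4) with $a=\gamma/d$ and $b=\{\gamma u/(2\widehat\Phi)\}^{1/2}D^{1/2}H^q\xi$.
> 4. If $x^TWx\ge\gamma/32$, return $x$.
> 5. Add $(2\gamma/d)\operatorname{diag}(\cosh x)$ to $Y$.
>
> If the loop ends, report "small".

The first lemma bounds the cost of the convex problems.

**Lemma 3.1.** *Suppose that $W$ has at most $m$ nonzero entries, that $m\ge d$, and that (3.2) holds. With probability at least $1-\delta$, the minimizer of (3.4) can be computed to $\ell_\infty$ error $\omega\le1$ in*

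$$\widetilde O\big(m+m^{3/4}d^{1/4}u^{-1/2}\big)$$

*operations. The hidden factor is polylogarithmic in $m(1+\|b\|_2)/(u\omega\delta)$.*

The second lemma is the central step.

**Lemma 3.2.** *Suppose that (3.2) holds, $\Phi\ge1/4$ and $\Phi/2\le\widehat\Phi\le2\Phi$. Let $x$ be the exact minimizer in Step 3. Let $\Phi'$ be the value of $\Phi$ after adding $(\gamma/d)\operatorname{diag}(\cosh x)$ to $Y$. With probability at least $1/1728$,*

$$x^TWx\ge\frac\gamma{16}\qquad\text{or}\qquad\Phi'\le\frac{159}{160}\Phi.$$

Together they give the guarantee for Algorithm 2.

**Lemma 3.3.** *There is a universal constant $C_0\ge1$ such that, with probability at least $1-e^{-L}$, Algorithm 2 stops within $L^{O(1)}(m+m^{3/4}d^{1/4}\gamma^{-1/2})$ operations with one of two outcomes:*

- *it returns $x$ with $x^TWx\ge\gamma/32$ and $\|x\|_\infty\le C_0L$;*
- *it reports "small", and $v(W)\le C_0L^3\gamma$.*

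These lemmas are proved in Appendices C, D and E.

### 3.3 Computational Complexity

**Theorem 3.4.** *Let $\epsilon,\delta\in(0,1/2]$. Algorithm 1 can be implemented with $T=\widetilde O(\epsilon^{-2})$ updates and*

$$\widetilde O\big(m\epsilon^{-2}+m^{3/4}d^{1/4}\epsilon^{-5/2}\big)$$

*operations, so that $f(\widetilde S)\le\min_{S\in\mathcal K}f(S)+\epsilon$ with probability at least $1-\delta$.*

*In particular, let $\widehat S$ be any symmetric matrix with entries in $[-1,1]$. In $\widetilde O(d^2\epsilon^{-2}+d^{7/4}\epsilon^{-5/2})$ operations, the algorithm computes all entries of a matrix $\widetilde S\succeq0$ that satisfies, with probability at least $1-\delta$,*

$$\|\widehat S-\widetilde S\|_{\max}\le\min_{S\succeq0}\|\widehat S-S\|_{\max}+\epsilon. \tag{3.5}$$

The proof is in Appendix A.

**Remark 3.5.** Two features of the theorem are optimal up to logarithms.

First, order $d^2$ entries must be read. The inputs $I$ and $I+e_je_k^T+e_ke_j^T$, with $j\ne k$, are positive semidefinite and have no common solution when $\epsilon<1/2$.

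Second, order $\epsilon^{-2}$ rank-one updates are needed when $d\ge\epsilon^{-2}$. Any $S\succeq0$ with $\|S-I\|_{\max}\le\epsilon$ has rank at least $(\operatorname{tr}S)^2/\|S\|_F^2\ge c\min(d,\epsilon^{-2})$.

**Remark 3.6.** Consider maximizing $\langle A,S\rangle$ over correlation matrices, as in the Max-Cut relaxation. We may assume that $A$ has zero diagonal and $\|A\|_1=1$. For $\theta\in[-1,1]$, apply Theorem 3.4 to

$$f(S)=\max\{\theta-\langle A,S\rangle,\ \max_jS_{jj}-1\}.$$

If $\theta$ is at most the optimum, then $f(\widetilde S)\le\epsilon$. Whenever $f(\widetilde S)\le\epsilon$, dividing $\widetilde S$ by $1+\epsilon$ and raising its diagonal to one gives a correlation matrix of value at least $\theta-2\epsilon$. Bisection over $\theta$ thus gives additive error $3\epsilon$ in $\widetilde O(m\epsilon^{-5/2})$ operations. The best earlier bound we know that is nearly linear in $m$ is $\widetilde O(m\epsilon^{-7/2})$ (Lee and Padmanabhan, 2020).

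## 4 Statistical Theory

From now on, $\widetilde S$ is the output in (3.5) with $\epsilon=1/(2\sqrt n)$ and $\delta=d^{-4}$. Probabilities refer to both the data and the algorithm.

**Theorem 4.1.** *Let $\widehat S$ be any symmetric estimator of a correlation matrix $\Sigma^*$, with entries in $[-1,1]$. The matrix $\widetilde S$ is positive semidefinite, has rank $\widetilde O(n)$, and is computed in*

$$\widetilde O\big(nd^2\{1+(n/d)^{1/4}\}\big) \tag{4.1}$$

*operations. With probability at least $1-d^{-4}$,*

$$\|\widetilde S-\Sigma^*\|_{\max}\le2\|\widehat S-\Sigma^*\|_{\max}+\frac1{2\sqrt n}.$$

*If $X$ is transelliptical and $\widehat S$ is the transformed Kendall's tau matrix, then (4.1) also covers the computation of $\widehat S$, and*

$$\mathbb P\big(\|\widetilde S-\Sigma^*\|_{\max}\le r_n\big)\ge1-d^{-3},\qquad r_n:=20\sqrt{\frac{\log d}n}. \tag{4.2}$$

The proof is in Appendix A. For $n\le d$, this gives the conclusion of ZRL's Theorem 4.1 in $\widetilde O(nd^2)$ operations.

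We turn to graph recovery in the transelliptical model. The graph is the off-diagonal support of $(\Sigma^*)^{-1}$, and we assume it has at least one edge. In the nonparanormal case it is the conditional independence graph. Neighborhood pursuit minimizes, for each node $j$,

$$P_j(\beta)=\beta^T\widetilde S_{\setminus j,\setminus j}\beta-2\widetilde S_{\setminus j,j}^T\beta+\lambda\|\beta\|_1.$$

Its target is $\beta^{*j}=(\Sigma^*_{\setminus j,\setminus j})^{-1}\Sigma^*_{\setminus j,j}$. Let $I_j$ and $J_j$ be the neighbors and non-neighbors of $j$, and put

$$s=\max_j|I_j|,\qquad \tau=\min_j\min_{k\in I_j}|\beta^{*j}_k|,\qquad M=\max_j\|\beta^{*j}\|_1.$$

We use two of the conditions imposed by ZRL.

**Assumption 1.** $\|\Sigma^*_{J_jI_j}(\Sigma^*_{I_jI_j})^{-1}\|_\infty\le\alpha<1$ for all $j$.

**Assumption 2.** $\|(\Sigma^*_{I_jI_j})^{-1}\|_\infty\le\psi$ for all $j$.

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold and that*

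$$\frac{16(1+M)r_n}{1-\alpha}\le\lambda\le\frac\tau\psi. \tag{4.3}$$

*With probability at least $1-d^{-3}$, every $P_j$ has a unique minimizer, and this minimizer has the signed support of $\beta^{*j}$. On the same event, given $\alpha$ and $\tau$, all $d$ supports can be computed from $\widetilde S$ in $O(nd^2)$ further operations. A value of $\lambda$ satisfying (4.3) exists whenever*

$$n\ge\frac{C\psi^3s\log d}{(1-\alpha)^2\tau^2}. \tag{4.4}$$

The proof is in Appendix B. By comparison, the finite-sample condition in ZRL's Theorem 4.3 requires $n$ to be at least of order $\psi^4s^2\log d/\{(1-\alpha)^2\tau^2\}$.

We do not claim that (4.4) is optimal. Bounds on sparse spectral norms and restricted eigenvalues give finer control of the sparsity in Gaussian copula models (Mitra and Zhang, 2014; Zhao, 2026). Our argument uses only (4.2) and positive semidefiniteness, so it applies to any estimator with these properties.

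## 5 Discussion and Conclusion

ZRL also consider two shortcuts and leave their theory open. The first sets the negative eigenvalues of $\widehat S$ to zero. The second adds $|\Lambda_{\min}(\widehat S)|$ to the diagonal. Neither can replace (1.1) in Theorem 4.1.

**Proposition 5.1.** *Let $X\sim N(0,I_d)$. Suppose that $n\to\infty$, $d/n^2\to\infty$ and $\log^3d=o(n)$. With probability tending to one, both shortcuts have maximum-norm error at least $\pi/2-1-o(1)$.*

*Proof.* The matrix $\widehat T=[\widehat\tau_{jk}]$ is a Gram matrix of vectors of length $\binom n2$, so its rank is at most $n^2$. On the event (2.1),

$$\widehat S=\tfrac\pi2\widehat T-(\tfrac\pi2-1)I+R,$$

where $R$ has zero diagonal and $\|R\|_{\max}\le C(\log d/n)^{3/2}$. Let $\Pi$ be the orthogonal projection onto the kernel of $\widehat T$. Then

$$|\langle\Pi,R\rangle|=|\langle I-\Pi,R\rangle|\le nd\|R\|_{\max}=o(d).$$

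Hence the negative part of $\widehat S$ has trace at least $-\langle\Pi,\widehat S\rangle=(\pi/2-1-o(1))d$. Each shortcut increases the trace by at least this amount, and $\operatorname{tr}\widehat S=d$. ∎

The maximum-norm projection keeps the statistical rate, and for $n\le d$ it has the same cost as the initial estimator up to logarithmic factors. Our results are worst-case bounds. The logarithmic factors are large and have not been optimized, and we make no claim about practical running times. We do not know whether the factor $(n/d)^{1/4}$ in (4.1) can be removed for all $n>d$.

## A Proofs of Theorems 3.4 and 4.1

**Finding a vector that satisfies (3.1).** Let $L=C\log(m/(\epsilon\delta))$ with $C$ large, and let $K=64C_0^3L^5$. Run Algorithm 2 with $\gamma=1,1/2,1/4,\dots$. Stop when it returns a vector, or when it reports "small" at a level with $C_0L^3\gamma\le\epsilon/2$. Abort any call that exceeds the operation bound of Lemma 3.3.

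Every level used satisfies $\gamma\ge\epsilon/(4C_0L^3)$. Thus $L\ge\log(4d/\gamma)$, and there are $O(L)$ calls. Suppose that they all succeed in the sense of Lemma 3.3.

If no vector is returned, then $v(W)\le\epsilon/2$, and $x=0$ satisfies (3.1). If a vector is returned at level $\gamma$, then $v(W)\le2C_0L^3\gamma$. This follows from the previous call, or from $v(W)\le2$ when $\gamma=1$. Multiplying the vector by $(64C_0L^3)^{1/2}$ gives (3.1).

Algorithm 1 makes $O(TL)=O(L^{12}\epsilon^{-2})$ calls in total, each with fresh randomness. By the choice of $L$, they all succeed with probability at least $1-\delta$. Steps 1 and 3 of Algorithm 1 cost $\widetilde O(m)$ per update. This gives the stated operation count.

**Accuracy.** Fix $S\in\mathcal K$, and let $\bar w$ be the normalized weights at time $t$. By (3.1),

$$\sum_k\bar w_k\ell_k(x_tx_t^T)\le\sum_k\bar w_k\ell_k(S)+\frac\epsilon2\le f(S)+\frac\epsilon2.$$

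Also $|\ell_k(x_tx_t^T)|\le K+1$. By Hoeffding's lemma, each update increases $\log\sum_kw_k$ by at most $\eta\{f(S)+\epsilon/2\}+\eta^2(K+1)^2/2$. At the end, $w_k=\exp\{\eta T\ell_k(\widetilde S)\}$. Therefore

$$f(\widetilde S)\le f(S)+\frac\epsilon2+\frac{\eta(K+1)^2}2+\frac{\log N}{\eta T}\le f(S)+\epsilon.$$

**The projection.** Use the affine functions $\pm(S_{jk}-\widehat S_{jk})$, so that $m=O(d^2)$ and $f(S)=\|S-\widehat S\|_{\max}$. Since $f(0)\le1$, every minimizer of (1.1) belongs to $\mathcal K$. Forming $\widetilde S$ explicitly costs $O(Td^2)$. This proves Theorem 3.4.

**Theorem 4.1.** The matrix $\Sigma^*$ is feasible in (1.1). By (3.5),

$$\|\widetilde S-\Sigma^*\|_{\max}\le\|\widetilde S-\widehat S\|_{\max}+\|\widehat S-\Sigma^*\|_{\max}\le2\|\widehat S-\Sigma^*\|_{\max}+\epsilon.$$

Substituting $\epsilon=1/(2\sqrt n)$ gives the rank bound and (4.1). Finally, (4.2) follows from (2.1), since $6\pi+1/(2\sqrt{\log2})<20$ and $2d^{-4}\le d^{-3}$. ∎

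## B Proof of Theorem 4.2

We use the primal–dual witness method of Wainwright (2009), on the event in (4.2). Fix $j$ and drop it from the notation. Let $Q$ be the quadratic part of $P$, which is convex, and let $\Delta=\widetilde S-\Sigma^*$. Then

$$\tfrac12\nabla Q(\beta)=\Sigma^*_{\setminus j,\setminus j}(\beta-\beta^*)+g(\beta),\qquad g(\beta)=\Delta_{\setminus j,\setminus j}\beta-\Delta_{\setminus j,j},$$

and $\|g(\beta)\|_\infty\le r_n(1+\|\beta\|_1)$.

Assumption 2 gives $\psi\ge1$ and $\Lambda_{\min}(\Sigma^*_{II})\ge1/\psi$. Since $s\tau\le M$, condition (4.3) gives $sr_n\le1/(16\psi)$. Hence

$$\Lambda_{\min}(\widetilde S_{II})\ge\frac1{2\psi},\qquad \|\widetilde S\|_{\max}\le2. \tag{B.1}$$

**Support recovery.** Let $\widehat\beta$ minimize $P$ among vectors supported on $I$. We have $\|\nabla Q(\beta^*)\|_\infty\le\lambda/3$. Convexity and $P(\widehat\beta)\le P(\beta^*)$ then give

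$$\|\widehat\beta\|_1\le\|\beta^*\|_1+\tfrac13\|\widehat\beta-\beta^*\|_1.$$

Thus $\|\widehat\beta\|_1\le2M$, and $g=g(\widehat\beta)$ satisfies $\|g\|_\infty\le(1-\alpha)\lambda/8$. The optimality condition on $I$ is

$$\Sigma^*_{II}(\widehat\beta-\beta^*)_I=-\tfrac\lambda2z-g_I,\qquad\|z\|_\infty\le1.$$

By Assumption 2, $\|\widehat\beta-\beta^*\|_\infty\le5\psi\lambda/8\le5\tau/8$. Each coordinate of $\widehat\beta$ in $I$ therefore has the correct sign and magnitude at least $3\tau/8$. By Assumption 1,

$$\|\nabla_JQ(\widehat\beta)\|_\infty\le\alpha\lambda+4\|g\|_\infty\le\lambda-\tfrac12(1-\alpha)\lambda.$$

Consequently, for every vector $e$,

$$P(\widehat\beta+e)-P(\widehat\beta)\ge e^T\widetilde S_{\setminus j,\setminus j}e+\tfrac12(1-\alpha)\lambda\|e_J\|_1. \tag{B.2}$$

Together with (B.1), this shows that $\widehat\beta$ is the unique global minimizer.

**Computation.** Suppose that the left side of (B.2) is at most $c(1-\alpha)\lambda^2$. Then $\|e_J\|_1\le2c\lambda$. The triangle inequality for the $\widetilde S$-seminorm and (B.1) give

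$$\|e_I\|_2\le\sqrt{2\psi}\,(\sqrt c+2\sqrt2c)\lambda.$$

For small $c$, these bounds imply $\|e\|_\infty\le\tau/8$. Thresholding $\widehat\beta+e$ at $3\tau/16$ then recovers $I$.

To reach this accuracy, write $\beta=\beta^+-\beta^-$. Minimize $Q(\beta)+\lambda\mathbf 1^T(\beta^++\beta^-)$ over the simplex

$$\beta^\pm\ge0,\qquad\mathbf 1^T(\beta^++\beta^-)\le R,\qquad R:=\frac{(1-\alpha)\lambda}{8r_n}\ge2M.$$

By (B.1), the curvature constant of this problem is $O(R^2)$. The conditional gradient method therefore has error $O(R^2/k)$ after $k$ steps (Jaggi, 2013, Theorem 1). Thus $O(r_n^{-2})=O(n)$ steps suffice. Each step updates the gradient using one column of $\widetilde S$, in $O(d)$ operations. The total over all nodes is $O(nd^2)$.

**Sample size.** We have $\|\beta^*\|_2^2\le\psi\,\beta_I^{*T}\Sigma^*_{II}\beta_I^*\le\psi$, so $M\le\sqrt{s\psi}$. Under (4.4), the choice $\lambda=\tau/\psi$ satisfies (4.3). ∎

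## C Proof of Lemma 3.1

We combine variance reduction (Johnson and Zhang, 2013) with accelerated proximal point iterations (Frostig et al., 2015; Lin et al., 2015). Let $x^*$ be the minimizer, so that $\Theta x^*+a\sinh x^*=b$. By (3.2), $\|x^*\|_D\le4\sqrt d\,\|b\|_2/u$. Since $\|x\|_\infty\le\sqrt d\,\|x\|_D$, it suffices to control errors in the $D$-norm.

**A method of cost $\widetilde O(m+d/u^2)$.** Put $h=u/100$. An epoch starts at a point $\bar x$ and computes $W\bar x$. At the current iterate $x$, choose for each row $j$ a column $k$ with probability $|W_{jk}|/D_{jj}$, and set

$$G_j=(W\bar x)_j+D_{jj}\operatorname{sign}(W_{jk})(x-\bar x)_k.$$

With the remaining probability, set $G_j=(W\bar x)_j$. Conditionally on the past, the noise $\zeta=G-Wx$ satisfies

$$\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|_{D^{-1}}^2\le\sum_{j,k}|W_{jk}|(x-\bar x)_k^2\le\|x-\bar x\|_D^2.$$

The next iterate $x^+$ solves

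$$h^{-1}D(x^+-x)+(uD+Y)x^++a\sinh x^+=G+b.$$

These are $d$ separate increasing scalar equations, which we solve by bisection. A step thus costs $\widetilde O(d)$.

Write $e=x-x^*$, $e^+=x^+-x^*$ and $\bar e=\bar x-x^*$. Subtracting the equation for $x^*$ gives

$$h^{-1}D(e^+-e)+\Theta e^++a(\sinh x^+-\sinh x^*)=W(e-e^+)+\zeta.$$

Take the inner product with $e^+$. Using (3.2), the monotonicity of $\sinh$, and $-D\preceq W\preceq D$, we obtain

$$\frac{\|e^+\|_D^2-\|e\|_D^2+\|e^+-e\|_D^2}{2h}+\frac u4\|e^+\|_D^2\le\|e^+-e\|_D\big(\|e^+\|_D+\|\zeta\|_{D^{-1}}\big)+\zeta^Te.$$

The product on the right is at most $\|e^+-e\|_D^2/(2h)+h\|e^+\|_D^2+h\|\zeta\|_{D^{-1}}^2$. Taking conditional expectations and substituting $u=100h$ gives

$$(1+48h^2)\,\mathbb E\|e^+\|_D^2\le(1+4h^2)\|e\|_D^2+4h^2\|\bar e\|_D^2.$$

This recursion has fixed point $\|\bar e\|_D^2/11$. An epoch of $O(h^{-2})$ steps therefore halves the root mean square error.

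By Minkowski's inequality, bisection errors of $D$-norm $\omega'$ add $O(\omega'/h^2)$ to this error per epoch. Logarithmically many epochs and bisection steps thus give any prescribed accuracy in mean square. Markov's inequality converts this into a probability bound. It also bounds the iterates, and hence the lengths of the bisection intervals, by a polynomial in the parameters of the lemma.

**Acceleration.** Put $\sigma=\sqrt{d/m}$. If $u\ge\sigma$, the preceding method already costs $\widetilde O(m)$. Otherwise, consider the Moreau envelope

$$F_\sigma(z)=\min_x\Big\{F(x)+\frac\sigma2\|x-z\|_D^2\Big\}.$$

In the $D$-inner product, this function is $\sigma$-smooth and $(u/5)$-strongly convex, and its minimizer is $x^*$. Its gradient is $\sigma(z-x(z))$, where $x(z)$ attains the minimum. Computing $x(z)$ is an instance of (3.4) with $u+\sigma$ in place of $u$. It therefore costs $\widetilde O(m+d/\sigma^2)=\widetilde O(m)$.

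Let $\kappa=5\sigma/u$. By Proposition 4 of Schmidt et al. (2011), Nesterov's method with gradient errors of norm at most $\omega'$ satisfies

$$\|z_k-x^*\|_D\le C\sqrt\kappa\,\Big(e^{-k/(2\sqrt\kappa)}\|z_0-x^*\|_D+\omega'/u\Big).$$

Thus $\widetilde O(\sqrt\kappa)$ gradients suffice, and a union bound controls their failure probabilities. The total cost is $\widetilde O(m\sqrt{\sigma/u})=\widetilde O(m^{3/4}d^{1/4}u^{-1/2})$. ∎

## D Proof of Lemma 3.2

Put $\nu=\gamma/\widehat\Phi$ and $E_0=\nu\Phi$, so that $\gamma/2\le E_0\le2\gamma$. Let $y=\Theta^{-1}b$ be the minimizer without the penalty. The definitions give

$$\|y\|_\Theta^2=\nu\,\xi^TH^p\xi,\qquad u\|y\|_D^2=2\nu\,\xi^TH^{p+1}\xi.$$

By the power mean inequality and $\Phi\ge1/4$,

$$\operatorname{tr}H^{p+1}\ge\Phi(\Phi/d)^{1/p}\ge\Phi(4d)^{-1/p}\ge0.9\,\Phi.$$

Hence

$$\mathbb E\|y\|_\Theta^2=E_0,\qquad\mathbb E\|y\|_\Theta^4\le3E_0^2,\qquad u\,\mathbb E\|y\|_D^2\ge1.8E_0. \tag{D.1}$$

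The equation $\Theta x+a\sinh x=b$ implies $\|x\|_\Theta^2\le b^Tx$. It follows that

$$\|x\|_\Theta\le\|y\|_\Theta,\qquad\|x-y\|_\Theta^2\le\|y\|_\Theta^2-b^Tx. \tag{D.2}$$

**The shrinkage is controlled by the decrease of $\Phi$.** Let $Y'=a\operatorname{diag}(\cosh x)$ and

$$H'=\frac u2D^{1/2}(\Theta+Y')^{-1}D^{1/2}.$$

Then $H'\preceq H$ and $\Phi'=\operatorname{tr}(H')^p\le\Phi$. The map $b\mapsto x$ is smooth, with bounded Jacobian $(\Theta+Y')^{-1}$. The vector $b$ is centered Gaussian with covariance $(\nu u/2)D^{1/2}H^{p-1}D^{1/2}$. Gaussian integration by parts (Stein, 1981) gives

$$\mathbb E\,b^Tx=\mathbb E\operatorname{tr}\big\{\operatorname{Cov}(b)(\Theta+Y')^{-1}\big\}=\nu\,\mathbb E\operatorname{tr}(H^{p-1}H').$$

The inequality of Lieb and Thirring (1976) states that $\operatorname{tr}(A^{1/2}BA^{1/2})^p\le\operatorname{tr}(A^pB^p)$ for $A,B\succeq0$ and $p\ge1$. Apply it with $A=H$ and $B=H^{-1/2}H'H^{-1/2}$. Since $0\preceq B\preceq I$,

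$$\Phi'\le\operatorname{tr}(H^pB^p)\le\operatorname{tr}(H^pB)=\operatorname{tr}(H^{p-1}H').$$

Set $\rho=\mathbb E(1-\Phi'/\Phi)$. The last two displays and (D.2) yield

$$\mathbb E\|x-y\|_\Theta^2\le E_0-\nu\,\mathbb E\Phi'=\rho E_0. \tag{D.3}$$

**Case $\rho\ge1/80$.** The variable $1-\Phi'/\Phi$ lies in $[0,1]$. It is therefore at least $1/160$ with probability at least $1/160$.

**Case $\rho<1/80$.** Let

$$Z=u\|x\|_D^2-\|x\|_\Theta^2=x^T(W-Y)x\le x^TWx.$$

We have $\|x\|_D^2\ge\frac56\|y\|_D^2-5\|x-y\|_D^2$. Together with (3.2) and (D.2), this gives

$$Z\ge\tfrac56u\|y\|_D^2-20\|x-y\|_\Theta^2-\|y\|_\Theta^2.$$

By (D.1) and (D.3), $\mathbb EZ\ge(1/2-20\rho)E_0\ge E_0/4$. Also $|Z|\le3\|x\|_\Theta^2\le3\|y\|_\Theta^2$, so $\mathbb EZ^2\le27E_0^2$. The Cauchy–Schwarz inequality now gives

$$\mathbb P(Z\ge E_0/8)\ge\frac{(E_0/8)^2}{27E_0^2}=\frac1{1728}.$$

Since $E_0/8\ge\gamma/16$, the proof is complete. ∎

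## E Proof of Lemma 3.3

In each round, let $b$ and $x$ be the exact quantities determined by the current $u$, $Y$, $\widehat\Phi$ and $\xi$. Let $\tilde x$ be the computed vector, which is the one used in Steps 4 and 5. Call the round *regular* if

$$|\widehat\Phi-\Phi|\le\Phi/4+1/100 \tag{E.1}$$

and, when Step 3 is reached,

$$b^T\Theta^{-1}b\le CL\gamma,\qquad\|\tilde x-x\|_\infty\le e^{-CL}. \tag{E.2}$$

**Rounds are regular with high probability.** Suppose that (3.2) holds at the start of the round. Then $\|H\|_{\rm op}\le2$ and $p=O(L)$, so repeated multiplication by $H$ amplifies numerical errors by at most $e^{O(L)}$. The map $b\mapsto x$ is $(4d/u)$-Lipschitz in the Euclidean norm, and $u>\gamma$. It therefore suffices to apply Lemma 3.1 with accuracy and failure probability $e^{-C'L}$, for a large constant $C'$.

The sampling errors are controlled by Bernstein's inequality for Gaussian quadratic forms. For suitable constants, the round is then irregular with conditional probability at most $e^{-C_1L}$, where $C_1$ is any prescribed constant. A round uses $O(L^2)$ calls to Lemma 3.1.

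**Regular rounds preserve (3.2).** Initially $\Theta=2D-W\succeq D$, so (3.2) holds. Adding to $Y$ preserves it. If $\widehat\Phi\le1/2$, then (E.1) gives $\Phi\le1$. Hence $H\preceq I$ and $\Theta\succeq uD/2$. After Step 2, the new matrix satisfies

$$\Theta-\frac u3D\succeq\frac u6D=\frac14\cdot\frac{2u}3D,$$

as required. If instead $\widehat\Phi>1/2$, then (E.1) gives the hypotheses of Lemma 3.2.

**Size of the vector and of the update.** Consider a regular round that reaches Step 3. Comparing $F(x)$ with $F(0)=\gamma$ gives

$$\frac\gamma d\sum_j\cosh x_j\le\gamma+\tfrac12b^T\Theta^{-1}b\le CL\gamma.$$

Hence $\|x\|_\infty$ and $\|\tilde x\|_\infty$ are $O(L)$. By (E.2), $\|W\|_1\le1$ and $\gamma\ge e^{-L}$,

$$|\tilde x^TW\tilde x-x^TWx|\le\gamma/32,\qquad\cosh x_j\le2\cosh\tilde x_j\le4\cosh x_j.$$

Step 5 therefore adds $O(L\gamma)$ to $\operatorname{tr}Y$, and it lowers the potential to at most $\Phi'$. If the event in Lemma 3.2 occurs, the round either returns a vector or multiplies $\Phi$ by at most $159/160$.

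**Number of rounds.** The parameter $u$ takes $O(L)$ values. At each value, $\Phi$ starts at no more than $d2^p$ and never increases. A regular round reaches Step 3 only if $\Phi\ge1/4$. So, while all rounds are regular, the event in Lemma 3.2 can occur only $O(L^2)$ times in total.

At every visit to Step 3 at which (3.2) and (E.1) hold, that event has conditional probability at least $1/1728$. By comparison with a binomial variable, the probability of $C_2L^2$ initial rounds that are all regular is at most $e^{-L}/2$, for a large universal $C_2$. Choose $C_1$ so that an irregular round among the first $C_2L^2$ also has probability at most $e^{-L}/2$.

With probability at least $1-e^{-L}$, the algorithm thus stops after $O(L^2)$ regular rounds. This gives the operation count and the bound on a returned vector. If it reports "small", then $u\le\gamma$ and $\operatorname{tr}Y=O(L^3\gamma)$, and (3.3) gives $v(W)\le C_0L^3\gamma$. ∎
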